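# OPTIMAL CONTROL OF AN UNKNOWN MULTIPLE REGRESSION: LEARNING IS ALMOST SURELY INCOMPLETE

Claude

*Autonomous unpublished manuscript*

A Bayesian agent controls a linear regression with any number of regressors and normal errors, and maximizes discounted reward over an infinite horizon. The prior is smooth but need not be conjugate. For every discount factor, and at almost every parameter with a regular interior optimum, it is shown that with probability one the agent does not learn the parameter and his actions do not converge to the optimum. If his limiting beliefs are close to certainty, he learns exactly one linear equation in the coefficients. The result rests on a symmetry imposed by optimization: a smooth rule without that symmetry can learn everything.

## 1. INTRODUCTION

A firm that divides its advertising among several media, or a government that steers one target with several instruments, learns the effect of each instrument only by varying it. Variation is costly today and useful tomorrow. Does an agent who resolves this tradeoff optimally ever find out what he should be doing?

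Kiefer and Nyarko (1989) posed this question for a regression with $k$ controlled regressors. They proved that beliefs converge and that, under concavity, optimal actions converge too. For $k=1$ they showed that the agent learns at least one equation, the mean outcome at his limiting action. They left open whether he learns more. Their example of incomplete learning starts from a singular prior, takes a small discount factor, and assumes a bound on the second derivative of the continuation value.

Incomplete learning is known to be possible in related models; see Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), Aghion, Bolton, Harris and Jullien (1991), and Loertscher and McLennan (2012). Wieland (2000) studies the regression problem numerically. Lai and Robbins (1982) and den Boer and Zwart (2014) show that least-squares control fails with positive probability. The closest work is that of Kaji, Kandori and Yamamoto (2026a,b), who treat one regressor and a normal prior. Their first paper proves that learning is almost surely incomplete under any smooth rule that responds to the estimated slope. Their second extends this to optimal policies by approximating them with smooth rules. We take two ideas from them: the approximation of an optimal policy up to a quadratic error, and the multiplicative contraction of the variation in actions.

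This paper proves almost sure incomplete learning for every $k$, and without conjugacy. It also addresses a question that arises only when $k\ge2$: whether the agent learns some combinations of the slopes while missing others. Whenever his limiting beliefs are close to certainty, he learns none.

Three things change with several regressors. First, the theorem for smooth rules is no longer true. Section 6 gives a linear rule that responds to every revision of the slopes and learns completely with probability one. Second, different combinations of slopes may be known with very different precision. They then evolve on different time scales, and movement in one direction disturbs the others. Third, the error in approximating the policy must be quadratic in the revision of beliefs. In well-known directions this is much smaller than the variation in actions, which is the measure used for one regressor.

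Section 2 describes the model. Section 3 approximates optimal policies without assuming that the value function is differentiable. Section 4 studies beliefs under policies that need not be optimal. Section 5 contains the main theorems and Section 6 the examples. The theorems are proved in the Appendix.

## 2. THE MODEL: STRUCTURE, BELIEFS AND REWARDS

At each date $t=0,1,\dots$ the agent chooses $x_t$ in a nonempty closed set $X\subset\mathbb R^k$ and observes

$$y_t=\alpha+\beta\cdot x_t+\varepsilon_t. \tag{2.1}$$

The errors are independent standard normal variables, independent of the unknown parameter $\theta=(\alpha,\beta)$. Write $z(x)=(1,x)$, and let $J$ be the $(k+1)\times k$ matrix with $z(x)-z(x')=J(x-x')$. Vector norms are Euclidean and matrix norms are operator norms.

Utility is $u(x,y)$. Put $U(x,\eta)=Eu(x,\eta+\varepsilon_0)$ and $R(x,\theta)=U(x,z(x)\cdot\theta)$. We maintain two conditions.

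CONDITION (U). *$U$ is $C^\infty$ on $\mathbb R^k\times\mathbb R$. For $x$ in any bounded set, $U$ and each of its derivatives grow at most exponentially in $\eta$. For some $c$, $R(x,\theta)\le ce^{c|\theta|}-|x|$ for all $\theta$ and all $x\in X$.*

CONDITION (H). *The prior is $\mu_0(d\theta)=h(\theta)N(d\theta;M_0,P_0)$, where $P_0$ is positive definite, $h\ge0$ is $C^\infty$, and $h$ and each of its derivatives grow at most exponentially.*

The last inequality in (U) is automatic when $X$ is compact. Condition (H) admits nondegenerate normal priors, finite mixtures of them, and all smooth densities with compact support.

A policy makes $x_t$ measurable with respect to $\mathcal F_t=\sigma(y_0,\dots,y_{t-1})$. It is *optimal* if it maximizes $E\sum_t\delta^tR(x_t,\theta)$, where $\delta\in(0,1)$.

Call $\theta$ *regular* if $R(\cdot,\theta)$ has a unique maximizer $x^*(\theta)$ on $X$, this maximizer is interior, the Hessian $R_{xx}$ is negative definite there, and

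$$U_\eta\big(x^*(\theta),\,z(x^*(\theta))\cdot\theta\big)\ne0.$$

The last requirement says that the outcome matters at the margin. For $k=1$ these are the interior regularity conditions of Kaji, Kandori and Yamamoto.

The factor $h$ can be moved from the prior into the reward. Let $Q$ be the law of the parameter and the observations when $\theta\sim N(M_0,P_0)$. The agent's own law is $h(\theta)\,dQ$, so whatever holds $Q$-almost surely holds almost surely for him. Under $Q$ the posterior is $N(M_t,P_t)$. With

$$\omega_t=P_tz(x_t),\qquad a_t=\frac1{1+z(x_t)\cdot\omega_t},$$

it evolves by

$$M_{t+1}=M_t+\sqrt{a_t}\,\omega_t\zeta_t,\qquad P_{t+1}=P_t-a_t\omega_t\omega_t', \tag{2.2}$$

where $\zeta_t$ is standard normal and independent of $\mathcal F_t$. Thus $\omega_t$ measures the coming revision of beliefs. It satisfies

$$\omega_{t+1}=a_t\omega_t+P_{t+1}J(x_{t+1}-x_t). \tag{2.3}$$

Write $\xi_t=(M_t,P_t)$. The agent's objective is $E_Q\sum_t\delta^tr(x_t,\xi_t)$, where

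$$r(x,\xi)=\int h(\theta)R(x,\theta)\,N(d\theta;M,P).$$

An optimal policy exists. Indeed, subtracting the policy-independent term $ce^{c|\theta|}$ from $R$ gives a problem on the nondegenerate normal laws with a continuous nonnegative cost, coercive in the action, and weakly continuous transitions. Such discounted problems have stationary optimal policies (Feinberg, Kasyanov and Zadoianchuk 2012).

Under any policy $M_t$ is an $L^2$-bounded $Q$-martingale and $P_t$ decreases, so $\xi_t\to\xi_\infty$. Given $\mathcal F_\infty$, the $Q$-law of $\theta$ is $N(M_\infty,P_\infty)$. The agent's own posterior converges to $\mu_\infty\propto h\,N(M_\infty,P_\infty)$, which is a point mass exactly when $P_\infty=0$.

Finally, partition the covariance matrix as

$$P_t=\begin{pmatrix}\nu_t+\bar x_t'\Sigma_t\bar x_t&-\bar x_t'\Sigma_t\\-\Sigma_t\bar x_t&\Sigma_t\end{pmatrix},\quad\text{so that}\quad \omega_t=\begin{pmatrix}\nu_t-\bar x_t\cdot w_t\\ w_t\end{pmatrix},\quad w_t=\Sigma_t(x_t-\bar x_t). \tag{2.4}$$

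Here $\Sigma_t$ is the covariance matrix of the slopes. From $P_t^{-1}=P_0^{-1}+\sum_{i<t}z(x_i)z(x_i)'$ we get $1/\nu_t=1/\nu_0+t$ and $\bar x_t=\nu_t(\bar x_0/\nu_0+\sum_{i<t}x_i)$, and also

$$\operatorname{tr}\Sigma_t^{-1}=\operatorname{tr}\Sigma_0^{-1}+\min_{x\in\mathbb R^k}\Big\{\frac{|\bar x_0-x|^2}{\nu_0}+\sum_{i<t}|x_i-x|^2\Big\}. \tag{2.5}$$

The minimum is attained at $\bar x_t$.

## 3. A SMOOTH APPROXIMATION TO OPTIMAL POLICIES

Neighborhoods are taken in the space of pairs $(M,P)$ with $P$ symmetric. A policy *tracks* a function $\varphi$ on $\mathcal N$ with constant $K$ if, $Q$-almost surely,

$$|x_t-\varphi(\xi_t)|\le\min\{1,K|\omega_t|^2\}\qquad\text{whenever }\xi_t\in\mathcal N. \tag{3.1}$$

THEOREM 3.1. *Let $\theta^\circ$ be regular, with $h(\theta^\circ)>0$. There are a neighborhood $\mathcal N$ of $\xi^\circ=(\theta^\circ,0)$, a constant $K$, and a $C^\infty$ function $\varphi$ on $\mathcal N$ with $\varphi(\theta,0)=x^*(\theta)$, such that every optimal policy tracks $\varphi$ on $\mathcal N$ with constant $K$. These objects do not depend on $(M_0,P_0)$.*

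Split the derivative of $\varphi$ with respect to $M$ as $F=(F_\alpha,F_\beta)$. The *response matrix* of $\varphi$ at $\xi^\circ$ is

$$C=F_\beta-F_\alpha\varphi(\xi^\circ)'.$$

It gives the response of the action to a revision of the slopes that leaves the predicted outcome at that action unchanged. Differentiating the first-order condition $U_x+U_\eta\beta=0$ along such a revision shows that, for the function in Theorem 3.1,

$$C=-U_\eta R_{xx}^{-1}. \tag{3.2}$$

An optimizer's response matrix is therefore symmetric and definite, for the same reason that a substitution matrix is symmetric and semidefinite.

## 4. THE POSTERIOR PROCESS UNDER SYMMETRIC RULES

The next result uses no optimality beyond the two properties just obtained.

THEOREM 4.1. *Let $\varphi$ be $C^2$ on a neighborhood $\mathcal N$ of $\xi^\circ=(\theta^\circ,0)$, and let its response matrix be symmetric and either positive or negative definite. For each $K$ there is a neighborhood $\mathcal N_0$ of $\xi^\circ$ with the following property. For every $(M_0,P_0)$ and every policy satisfying (3.1), $Q$-almost surely on $\{\xi_\infty\in\mathcal N_0\}$, the actions converge and $\Sigma_\infty$ is nonsingular.*

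The idea is as follows. The action moves by about $F\omega_t\zeta_t$. By (2.3), the vector $F\omega_t$ is then multiplied at each date by about $a_t(I+\zeta_tC\Sigma_t)$. Symmetry makes the eigenvalues of $C\Sigma_t$ real, and $E|1+\lambda\zeta|^p<1$ for small real $\lambda\ne0$ and $0<p<1$. Variation in a direction with variance $\lambda$ therefore dies out in about $\lambda^{-2}$ periods. Since the first moment does not contract, small disturbances from other directions could revive it. The proof shows that the disturbances are of higher order in the total information gathered, and that the contraction has infinitely many chances to take hold.

## 5. OPTIMIZATION AND THE LIMITS OF LEARNING

Fix any $k\ge1$ and any $\delta\in(0,1)$.

THEOREM 5.1. *Under every optimal policy, almost surely on the event that $\theta$ is regular, $\mu_\infty$ is not a point mass and $x_t$ does not converge to $x^*(\theta)$.*

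By Fubini's theorem the same holds with probability one at $\mu_0$-almost every fixed regular parameter. Where the action-convergence theorem of Kiefer and Nyarko applies, the agent thus settles on an action, and it is almost surely the wrong one.

One might expect that an agent who ends up nearly certain has at least learned most of the coefficients exactly. This is not so.

THEOREM 5.2. *There is an open set $\mathcal O$, not depending on $(M_0,P_0)$, that contains $(\theta,0)$ for every regular $\theta$ with $h(\theta)>0$ and has the following property. Under every optimal policy, almost surely on $\{\xi_\infty\in\mathcal O\}$, the actions have a limit $x_\infty$,*

$$\sum_t|x_t-x_\infty|^2<\infty,$$

*and $\mu_\infty$ is equivalent to $h$ times Lebesgue measure on the hyperplane*

$$\{(\alpha',\beta'):\alpha'+\beta'\cdot x_\infty=\alpha+\beta\cdot x_\infty\}.$$

Of the $k+1$ equations needed to determine $\theta$, such an agent learns one. For a normal prior with regular mean, the event $\{\xi_\infty\in\mathcal O\}$ has probability tending to one as $P_0\to0$, because $E|M_\infty-M_0|^2\le\operatorname{tr}P_0$. The second example below gives the conclusion with probability exactly one.

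## 6. EXAMPLES

In this section $X=\mathbb R^k$, and $m_t$ denotes the slope components of $M_t$.

*Costly stabilization.* Let $u(x,y)=-(y-y^*)^2-|x|^2$. This is the utility function in the example of Kiefer and Nyarko, with $k$ instruments. Here

$$x^*(\theta)=\frac{(y^*-\alpha)\beta}{1+|\beta|^2},\qquad U_\eta=\frac{2(y^*-\alpha)}{1+|\beta|^2}\ \text{ at the optimum}.$$

Every parameter with $\alpha\ne y^*$ is regular. For every prior satisfying (H) and every discount factor, complete learning and convergence to the correct action both have probability zero.

*Advertising in several media.* Let $u(x,y)=y-|x|^2/2$ and let the prior be normal. Every parameter is regular. We show that there is $\bar\sigma>0$, depending only on $k$ and $\delta$, such that the conclusions of Theorem 5.2 hold with probability one whenever $|\Sigma_0|<\bar\sigma$.

Let $V_t$ be the continuation value of an optimal policy. Repeating $m_t$ forever is feasible, so $(1-\delta)V_t\ge r(m_t,\xi_t)$. Hence

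$$\tfrac12|x_t-m_t|^2\le\delta\big(E[V_{t+1}\mid\mathcal F_t]-V_t\big).$$

Since $EV_t$ is bounded, summing gives $x_t\to m_\infty$, and then $P_\infty z(m_\infty)=0$ by (2.2).

For constants $c\in\mathbb R^k$ and $d\in\mathbb R$, the substitution

$$\tilde x=x-c,\quad\tilde\beta=\beta-c,\quad\tilde\alpha=\alpha+\beta\cdot c-d,\quad\tilde y=y-d-c\cdot\tilde x$$

preserves (2.1) and changes the reward by a constant. On each path, suitable rational $(c,d)$ bring the transformed limit arbitrarily close to $(0,\operatorname{diag}(0,\Sigma_\infty))$. This point lies in $\mathcal O$ if $\bar\sigma$ is small. It remains to apply Theorem 5.2 to the countably many transformed problems.

*A smooth rule that learns everything.* Let $k=2$, let the prior be normal, and let $x_t=\Omega m_t$, where $\Omega$ is the counterclockwise rotation by a right angle. The response matrix $\Omega$ is invertible but not symmetric. The rule is the pure Nash equilibrium of two myopic agents who choose the coordinates $x^1,x^2$ and receive $y-x^1x^2$ and $y+x^1x^2$ respectively. We show that if $x_0\ne\bar x_0$, learning is complete almost surely.

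By (2.3), $w_{t+1}=a_tw_t+\sqrt{a_t}\,\zeta_t\Sigma_{t+1}\Omega w_t$. Put $f_t=w_t'\Sigma_t^{-1}w_t$, so that $f_0>0$. Since $w'\Omega w=0$ and $\Omega'\Sigma\Omega=(\det\Sigma)\Sigma^{-1}$,

$$f_{t+1}=\big(a_t^2+a_t\zeta_t^2\det\Sigma_{t+1}\big)\,w_t'\Sigma_{t+1}^{-1}w_t\ \ge\ a_t^2\big(1+\zeta_t^2\det\Sigma_{t+1}\big)f_t.$$

The actions converge because $m_t$ does. Hence $f_t\to0$, $\operatorname{tr}\Sigma_t^{-1}=o(t)$, and $a_0\cdots a_{t-1}=\det P_t/\det P_0$ is at least a positive multiple of $t^{-3}$. If $\Sigma_\infty\ne0$, then $\det\Sigma_{t+1}\ge7/t$ eventually. Almost surely $\sum_{1\le i\le t}\log(1+7\zeta_i^2/i)\sim7\log t$, so $f_t\ge t^{1-o(1)}$, a contradiction. Thus $\Sigma_\infty=0$, and $P_\infty=0$ by (2.4).

## 7. CONCLUSION

With normal errors and a regular optimum, optimal experimentation almost surely stops short of the truth. This holds for any number of instruments, any discount factor below one, and a wide class of smooth priors. With one instrument a smooth, responsive rule is enough to produce the failure. With several it is not, and the symmetry implied by maximization supplies what is missing.

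Two questions remain open here. When limiting beliefs are far from certainty, we have shown that something is not learned, but we have not counted the equations that are. Also, the game in the last example is special, since each payoff is linear in the player's own action. It shows that equilibrium can generate information that optimization does not, but it does not say which markets do so.

## APPENDIX

All probabilities and expectations are under $Q$ unless stated otherwise.

### Proof of Theorem 3.1

Call $\xi=(M,P)$ a *belief* if $P$ is positive semidefinite. In this proof $c$ and $C$ denote positive constants that do not depend on the small number $p_0$ chosen below.

*Step 1: the myopic action.* For positive definite $P$, the $P$-derivatives of a normal expectation are expectations of second derivatives in $\theta$. By (U) and (H), all derivatives of $r$ therefore extend continuously to the closed convex set of beliefs. By Whitney's (1934) extension theorem, $r$ extends to a $C^\infty$ function near $(x^*(\theta^\circ),\xi^\circ)$.

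Since $r(\cdot,\xi^\circ)=h(\theta^\circ)R(\cdot,\theta^\circ)$, the implicit function theorem gives a smooth $b(\xi)$ with $b(\xi^\circ)=x^*(\theta^\circ)$ and $r_x(b(\xi),\xi)=0$. Put $r^*(\xi)=r(b(\xi),\xi)$ and $H_\xi=r_{xx}(b(\xi),\xi)$. Regularity and the last inequality in (U) give, for beliefs near $\xi^\circ$,

$$r(x,\xi)\le r^*(\xi)-c\min\{1,|x-b(\xi)|^2\},\qquad x\in X. \tag{A.1}$$

Extend $b$ and $r^*$ from a smaller neighborhood to smooth functions of all $\xi$, constant outside a compact set, with $b$ taking values in a closed ball inside the interior of $X$.

*Step 2: a solution of the functional equation through third order.* We use a power-series construction in the manner of Al'brekht (1961). Put $o(\xi)=Pz(b(\xi))$, but at first treat $o\in\mathbb R^{k+1}$ as an independent variable. For small $o$ and small $e\in\mathbb R^k$, and a standard normal $\zeta$, define

$$\omega=o+PJe,\qquad a=\frac1{1+z(b(\xi)+e)\cdot\omega},\qquad \xi^+=(M^+,P^+)=(M+\sqrt a\,\omega\zeta,\ P-a\omega\omega'),$$

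$$o^+=a\omega+P^+J\big(b(\xi^+)-b(\xi)-e\big).$$

When $\xi$ is a belief and $o=o(\xi)$, this is the true transition under the action $b(\xi)+e$, and $o^+=o(\xi^+)$.

We seek $W(\xi,o)=W_2+W_3$, where $W_j$ is a homogeneous polynomial of degree $j$ in $o$ with smooth, compactly supported coefficients. Let

$$\Psi(\xi,o,e)=r(b(\xi)+e,\xi)-r^*(\xi)+\delta E\Big[\frac{r^*(\xi^+)-r^*(\xi)}{1-\delta}+W(\xi^+,o^+)\Big].$$

This function is smooth near $(\xi^\circ,0,0)$. Expand it in $(o,e)$ with $\xi$ fixed. The constant and linear terms vanish. The linear part of $o^+$ is

$$\Lambda(o,e)=o+\zeta PJ\,b_M(\xi)(o+PJe),$$

and the quadratic part of $\Psi$ is

$$\tfrac12e'H_\xi e+\frac{\delta}{1-\delta}G_\xi(o+PJe)+\delta EW_2(\xi,\Lambda(o,e)),$$

where $G_\xi(\omega)=\frac12r^*_{MM}[\omega,\omega]-r^*_P[\omega\omega']$.

At $\xi^\circ$ we have $P=0$, so $e$ appears only in the first term and $\Lambda=o$. For $\xi$ near $\xi^\circ$ and $W_2$ in a bounded set, the quadratic part is therefore strictly concave in $e$. Its maximum over $e$ is a quadratic form $T_\xi(W_2)$ in $o$, smooth in $(\xi,W_2)$, and

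$$T_{\xi^\circ}(W_2)=\frac{\delta}{1-\delta}G_{\xi^\circ}+\delta W_2.$$

Since $\delta<1$, the implicit function theorem gives a solution of $W_2=T_\xi(W_2)$ that is smooth in $\xi$. Let $e=K_\xi o$ be the corresponding maximizer.

By the envelope theorem, the cubic part of the local maximum of $\Psi$ over $e$ is the cubic part of $\Psi$ evaluated at $e=K_\xi o$. This is the sum of a form already determined by $W_2$ and the term $\delta EW_3(\xi,\Lambda(o,K_\xi o))$. Equating it to $W_3$ gives a linear equation whose operator at $\xi^\circ$ is $(1-\delta)$ times the identity. So it has a smooth solution near $\xi^\circ$. Cut off the coefficients of $W_2$ and $W_3$ outside a neighborhood of $\xi^\circ$.

The Hessian of $\Psi$ in $e$ is negative definite at $(\xi^\circ,0,0)$. Hence there are $e_0>0$ and a smooth $\hat e(\xi,o)$, with $\hat e(\xi,0)=0$, such that for $(\xi,o)$ near $(\xi^\circ,0)$ and $|e|\le e_0$,

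$$\Psi(\xi,o,e)\le\Psi(\xi,o,\hat e)-c|e-\hat e|^2,\qquad|\Psi(\xi,o,\hat e)-W(\xi,o)|\le C|o|^4. \tag{A.2}$$

*Step 3: global inequalities.* Fix a small $d>0$, and consider $|P|\le p_0$. This bound is preserved by updating. Define $\varphi(\xi)=b(\xi)+\hat e(\xi,o(\xi))$ if $|M-\theta^\circ|\le2d$, and $\varphi=b$ otherwise. Then $\varphi\in X$ and $|\varphi-b|\le C|o(\xi)|$. Also $\varphi(\theta,0)=x^*(\theta)$ near $\theta^\circ$, by (A.1). From now on $o=o(\xi)$. Put

$$\hat V(\xi)=\frac{r^*(\xi)}{1-\delta}+W(\xi,o),\qquad D(x,\xi)=r(x,\xi)+\delta E\hat V(\xi^+)-\hat V(\xi),$$

where $\xi^+$ is the belief following action $x$. The function $\hat V$ is bounded and Lipschitz. Let $\bar e=\min\{1,|x-\varphi(\xi)|\}$, and let $\tilde\omega=\sqrt a\,\omega$ be the coefficient of $\zeta$ in (2.2). Since $P^+\ge0$, we have $|\tilde\omega|^2\le p_0$ for every action.

Suppose $|M-\theta^\circ|\le2d$. If $|x-b|\le e_0$, then $D=\Psi-W$ and (A.2) applies. If $|x-b|>e_0$, then $D\le r-r^*+C\sqrt{p_0}\le-c$ by (A.1), for small $p_0$. For other $M$, (U) and (H) bound $D(x,\xi)$ above, and $D(\varphi(\xi),\xi)$ below, by an exponential in $|M|$.

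Let $\psi(M)=s^4e^{c_1s}$, where $s=(|M-\theta^\circ|-d)^+$ and $c_1$ is large. The cases together give, for all beliefs with $|P|\le p_0$ and all $x\in X$,

$$D(x,\xi)\le C(|o|^4+\psi)-c\bar e^2,\qquad D(\varphi(\xi),\xi)\ge-C(|o|^4+\psi). \tag{A.3}$$

*Step 4: verification.* Treating $\bar e<1$ and $\bar e=1$ separately gives $|\tilde\omega|\le C|o|+\sqrt{p_0}\,\bar e$. Also

$$|o^+-o|=\big|-\tilde\omega\tilde\omega'z(b(\xi))+P^+J(b(\xi^+)-b(\xi))\big|\le C\sqrt{p_0}\,|\tilde\omega|(1+|\zeta|).$$

Fix $\kappa\in(1,1/\delta)$. Use $(s+g)^4\le\kappa^{1/2}s^4+Cg^4$ for $s,g\ge0$, together with $e^{c_1s}\le e^{c_1}+\psi$. For small $p_0$ we obtain

$$E|o^+|^4\le\kappa|o|^4+Cp_0^2\bar e^2,\qquad E\psi(M^+)\le\kappa\psi(M)+C|o|^4+Cp_0^2\bar e^2.$$

Let $\mathcal N=\{|M-\theta^\circ|<d,\ |P|<p_0\}$, on which $\psi=0$. Consider any continuation from a belief in $\mathcal N$, with dates renumbered from zero. Since $\delta\kappa<1$,

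$$\sum_t\delta^tE(|o_t|^4+\psi(M_t))\le C|o_0|^4+Cp_0^2\sum_t\delta^tE\bar e_t^2.$$

The value of the continuation is $\hat V(\xi_0)+\sum_t\delta^tED(x_t,\xi_t)$. By (A.3), following $\varphi$ yields at least $\hat V(\xi_0)-C|o_0|^4$. For small $p_0$, any continuation yields at most $\hat V(\xi_0)+C|o_0|^4-\frac c2\bar e_0^2$.

At each date, almost surely, an optimal policy cannot be improved by switching to $\varphi$. Hence $\bar e_t\le C|o_t|^2$ whenever $\xi_t\in\mathcal N$. For small $p_0$ this bound is less than one, so it is a bound on $|x_t-\varphi(\xi_t)|$. Finally,

$$|o_t|\le|\omega_t|+p_0|x_t-b(\xi_t)|\le|\omega_t|+Cp_0|o_t|,$$

so $|o_t|\le2|\omega_t|$. This proves (3.1). Q.E.D.

### Proof of Theorem 4.1

*Conventions.* Replace $x$ by $T(x-\varphi(\xi^\circ))$, and transform $\theta$ so that (2.1) is preserved. The response matrix becomes $TCT'$, which is $\pm I$ for a suitable $T$, and (3.1) holds with other constants. If the sign is negative, replace $M_t,\zeta_t$ by $-M_t,-\zeta_t$ and $\varphi(M,P)$ by $\varphi(-M,P)$. This preserves (2.2)–(2.5), which are all we use. So assume $\varphi(\xi^\circ)=0$ and $F_\beta(\xi^\circ)=I$. Write $F_t=F(\xi_t)$ and fix

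$$p=49/50.$$

Call date $t$ *good* if $|\xi_t-\xi^\circ|\le\rho$ and $|\bar x_t|\le\rho$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $k$, $\varphi$ and $K$. The number $\rho$ is chosen small in terms of them. At good dates

$$|\omega_t|\lesssim\rho,\qquad1-a_t\lesssim|\omega_t|,\qquad a_t\ge\tfrac12,\qquad\operatorname{tr}P_t\le\tfrac12.$$

Take $\mathcal N_0=\{|\xi-\xi^\circ|<\rho,\ |\varphi(\xi)|<\rho\}$. We have $\sum_ta_t|\omega_t|^2\le\operatorname{tr}P_0$. So on $\{\xi_\infty\in\mathcal N_0\}$, (3.1) shows that $x_t$, and hence $\bar x_t$, converges to $\varphi(\xi_\infty)$. All late dates are then good.

In the four lemmas below we condition on the history at a good date $n\ge1$. We fix a horizon $N\ge n$ and a *budget* $B\ge|\omega_n|^2$, which may depend on that history. The lemmas therefore apply at stopping times too.

Call $t\in[n,N]$ *live* if dates $n,\dots,t$ are good and $\sum_{i=n}^{t-1}|\omega_i|^2\le B$. Let $\chi_t$ be the indicator that $t$ is live. It is $\mathcal F_t$-measurable and nonincreasing for $t\ge n$, and $|P_t-P_n|\le B$ at live dates. For live $s$ and $t\ge s$ put

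$$\tau_{s,t}=\sum_{i=s}^t\chi_i|\omega_i|^2,\qquad\sigma_{s,t}=\tau_{s,t}+\max_{s\le i\le t}\chi_i|M_i-M_s|^2.$$

Set both to zero if $s$ is not live. Then

$$E\sigma_{s,t}^g\lesssim E\tau_{s,t}^g\quad(1\le g\le2),\qquad E\tau_{n,N}^2\lesssim B^2. \tag{A.4}$$

The first bound is the Burkholder–Davis–Gundy inequality (Revuz and Yor 1999, Ch. IV), since conditionally normal increments can be embedded in a Brownian integral. For the second, (2.3) and (3.1) give $|\omega_{t+1}|\lesssim|\omega_t|(1+|\zeta_t|)$ when $t$ and $t+1$ are good. Thus $\tau_{n,N}\lesssim B+\sum_tc_t\zeta_t^2$, where $c_t=\chi_t|\omega_t|^21\{\tau_{n,t}\le B\}$. The $c_t$ are adapted and sum to at most $B$, so $E(\sum_tc_t\zeta_t^2)^2\le3B^2$.

Order the eigenvalues of $\Sigma_n$, and divide them into *clusters* by cutting wherever the ratio of consecutive eigenvalues exceeds four. In Lemmas A.1–A.3 we fix a cluster whose least eigenvalue $\lambda$ satisfies $B\le\rho\lambda$. Its greatest eigenvalue $\bar\lambda$ is at most $4^k\lambda$. Let $\Pi^\circ$ be its orthogonal spectral projection, and let $\mathcal C$ be the circle in the complex plane with diameter $[\lambda/2,2\bar\lambda]$.

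LEMMA A.1. *At live dates the matrix $A_t=F_tP_tJ$ has no eigenvalue on $\mathcal C$. Let $\Pi_t$ be its spectral projection for the interior of $\mathcal C$. For live $s$ and $t$,*

$$|\Pi_t-\Pi^\circ|\lesssim\rho,\qquad|A_t\Pi_t-\Sigma_n\Pi^\circ|\lesssim\rho\lambda,\qquad|\Pi_t-\Pi_s|\lesssim|F_t-F_s|+|P_t-P_s|/\lambda.$$

PROOF. For $v\in\mathcal C$ put $\mathcal R^\circ=(v-\Sigma_n)^{-1}$. Every eigenvalue $\lambda'$ of $\Sigma_n$ satisfies $|v-\lambda'|\gtrsim\lambda+\lambda'$. So $|\mathcal R^\circ|\lesssim1/\lambda$ and $|\Sigma_n\mathcal R^\circ|\lesssim1$. By (2.4),

$$A_t=(F_{t,\beta}-F_{t,\alpha}\bar x_n')\Sigma_n+F_t(P_t-P_n)J=(I+O(\rho))\Sigma_n+O(B).$$

Hence $|(A_t-\Sigma_n)\mathcal R^\circ|\lesssim\rho$. Thus $\mathcal R_t=(v-A_t)^{-1}$ exists and equals $\mathcal R^\circ(I+O(\rho))$. The same decomposition gives

$$|(A_t-A_s)\mathcal R_t|\lesssim|F_t-F_s|+|P_t-P_s|/\lambda.$$

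Now integrate $\mathcal R_t-\mathcal R^\circ$, $v(\mathcal R_t-\mathcal R^\circ)$ and $\mathcal R_t-\mathcal R_s=\mathcal R_s(A_t-A_s)\mathcal R_t$ around $\mathcal C$, whose length is $O(\lambda)$. Q.E.D.

Define the *amplitude* of the cluster at live dates by $Y_t=\Pi_tF_t\omega_t$.

LEMMA A.2. *Let $s$ be live and put $\hat A=A_s\Pi_s$. There are adapted processes $\hat Y_t$ and $g_t$, $t\ge s$, in the range of $\Pi_s$, with $\hat Y_s=Y_s$ and with $g_t=0$ unless $t$ is live, such that*

$$\hat Y_{t+1}=a_t(I+\zeta_t\hat A)\hat Y_t+\zeta_tg_t. \tag{A.5}$$

*At live dates $t\ge s$,*

$$|g_t|\lesssim\tau_{s,t}|\omega_t|+\lambda|\omega_t|^2+\lambda^2\sigma_{s,t}, \tag{A.6}$$

$$|Y_t-\hat Y_t|\lesssim\lambda\sigma_{s,t}+\big(\sigma_{s,t}^{1/2}+\min\{\tau_{s,t},B\}/\lambda\big)|\omega_t|. \tag{A.7}$$

PROOF. Write $x_t=\varphi(\xi_s)+F_s(M_t-M_s)+e_t$. By (3.1) and Taylor's theorem, $|e_t|\lesssim\sigma_{s,t}$ at live dates. Put $q_t=\Pi_sF_s\omega_t$ and $D_t=\Pi_sF_sP_{t+1}J$. The matrix $D_t$ is $\mathcal F_t$-measurable, and $|D_t-\hat A|\lesssim\tau_{s,t}$ at live dates. By (2.3),

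$$q_{t+1}=a_tq_t+D_t(x_{t+1}-x_t).$$

At live $t$ define $\hat Y_{t+1}=a_t\hat Y_t+D_tF_s(M_{t+1}-M_t)$. Afterwards continue by (A.5) with $g_t=0$. For live $t$,

$$q_t-\hat Y_t=\sum_{i=s}^{t-1}(a_{i+1}\cdots a_{t-1})D_i(e_{i+1}-e_i).$$

The products are monotone in $i$ and lie in $[0,1]$. The matrices $D_i$ in this sum have norm $O(\lambda)$ and total variation $O(B)$. Summation by parts gives $|q_t-\hat Y_t|\lesssim\lambda\sigma_{s,t}$. Lemma A.1 bounds $Y_t-q_t=(\Pi_tF_t-\Pi_sF_s)\omega_t$, and (A.7) follows.

By (2.2), equation (A.5) holds at live dates with

$$g_t=\sqrt{a_t}(D_t-\hat A)F_s\omega_t+(\sqrt{a_t}-a_t)\hat Aq_t+a_t\hat A(q_t-\hat Y_t).$$

This gives (A.6). Q.E.D.

The next lemma says that a cluster which starts quietly uses little of the budget, whatever happens in the other directions.

LEMMA A.3. *Let $S=\sum_t\chi_t|Y_t|^2$. Then $E(S/B)^{p/2}\lesssim\Delta(\lambda)$, where*

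$$\Delta(\lambda)=\Big(\frac{|\omega_n|}{\lambda\sqrt B}\Big)^p+\Big(\frac B\lambda\Big)^p+N^{1-p}B^{p/2}.$$

PROOF. *Contraction.* Let $L=\lceil c_2\lambda^{-2}\rceil$, with $c_2$ a constant to be chosen. For live $s$, write $E_s$ for expectation given $\mathcal F_s$, and put

$$\Phi_t=\prod_{i=s}^{t-1}(I+\zeta_i\hat A)\,Y_s,\qquad\Phi^\circ_t=\prod_{i=s}^{t-1}(I+\zeta_i\Sigma_n\Pi^\circ)\,\Pi^\circ Y_s.$$

For small real $v$, $E|1+v\zeta|^p=1-\frac12p(1-p)v^2+o(v^2)$. Working in an eigenbasis of $\Sigma_n$, we can therefore fix $c_2$, independently of $\rho$, so that $E_s|\Phi^\circ_{s+L}|^p\le\frac14|Y_s|^p$. By Lemma A.1, $|\Phi_s-\Phi_s^\circ|\lesssim\rho|Y_s|$ and

$$E_s|\Phi_{t+1}-\Phi^\circ_{t+1}|^2\le(1+O(\lambda^2))E_s|\Phi_t-\Phi^\circ_t|^2+O(\rho^2\lambda^2)E_s|\Phi^\circ_t|^2.$$

Iterating gives $E_s|\Phi_{s+L}-\Phi^\circ_{s+L}|^2\lesssim\rho^2|Y_s|^2$. For small $\rho$, and with Doob's inequality for the second bound,

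$$E_s|\Phi_{s+L}|^p\le\tfrac12|Y_s|^p,\qquad E_s\max_{s\le t\le s+L}|\Phi_t|^p\lesssim|Y_s|^p. \tag{A.8}$$

*The error over one block.* Write $\sigma_s=\sigma_{s,s+L}$ and $\kappa_s=\sigma_s^{3/2}+\lambda\sigma_s$. The process $Z_t=\hat Y_t-a_s\cdots a_{t-1}\Phi_t$ starts at zero and satisfies

$$E_t|Z_{t+1}|^2\le(1+O(\lambda^2))|Z_t|^2+2|g_t|^2.$$

We use the inequality of Lenglart (1977). Suppose a nonnegative adapted process $X$ and a predictable increasing process $H$ start at zero, and $EX_T\le EH_T$ for all bounded stopping times $T$. Then $E\sup X^q\le\frac{2-q}{1-q}E\sup H^q$ for $0<q<1$. Apply this with $q=p/2$ to $|Z_t|^2$, discounted at the rate $O(\lambda^2)$ above. By (A.6), $\sum_{t=s}^{s+L-1}|g_t|^2\lesssim\kappa_s^2$. So $Z_s^*=\max_{s\le t\le s+L}|Z_t|$ satisfies

$$E_s(Z_s^*)^p\lesssim E_s\kappa_s^p. \tag{A.9}$$

Put $b_t=\chi_t|\omega_t|^2/\lambda^2$. By (A.7), for live $t\in[s,s+L]$,

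$$|Y_t|\le|\Phi_t|+Z_s^*+O\big(\kappa_s+(\lambda\sigma_s^{1/2}+\sigma_s)b_t^{1/2}\big). \tag{A.10}$$

*Summing over blocks.* Sums below run over $[n,N]$. Let $s(t)=\max\{n,t-L\}$. Each date belongs to at most $L+1$ blocks, so (A.4) gives, for $1\le g\le2$,

$$\sum_sE\sigma_s^g+\sum_tE\sigma_{s(t)}^g\lesssim LB^g,\qquad\sum_tEb_t\lesssim LB.$$

We use this with $g=1$, $3p/2$ and $2p/(2-p)$. By Hölder's inequality,

$$\sum_tE(\sigma_{s(t)}+b_t)^p\lesssim N^{1-p}(LB)^p,$$

$$\sum_tE\sigma_{s(t)}^pb_t^{p/2}\lesssim\big(LB^{2p/(2-p)}\big)^{1-p/2}(LB)^{p/2}=LB^{3p/2}.$$

Likewise $\sum_sE\sigma_s^p\lesssim N^{1-p}(LB)^p$. With $\mathcal E=B^{3p/2}+\lambda^pN^{1-p}B^p$, we have in particular $E\kappa_n^p\lesssim\mathcal E$ and $\sum_sE\kappa_s^p\lesssim L\mathcal E$.

Raise (A.10) to the power $p$, take $s=s(t)$, and sum. By (A.8) and (A.9), the finite quantity $\mathcal Y=\sum_tE\chi_t|Y_t|^p$ satisfies $\mathcal Y\le\frac12\mathcal Y+O(L|\omega_n|^p+L\mathcal E)$. Thus

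$$\mathcal Y\lesssim L(|\omega_n|^p+\mathcal E).$$

Finally let $S_s=\sum_{t=s}^{s+L-1}\chi_t|Y_t|^2$. The $b_t$ in this block sum to at most $\sigma_s/\lambda^2$, so (A.8)–(A.10) give

$$ES_s^{p/2}\lesssim\lambda^{-p}E(\chi_s|Y_s|^p+\kappa_s^p).$$

For each $j=1,\dots,L$ we have $S\le S_n+\sum_{i\ge0}S_{n+j+iL}$. Taking the power $p/2$ and averaging over $j$ gives $S^{p/2}\le S_n^{p/2}+L^{-1}\sum_sS_s^{p/2}$. Hence $ES^{p/2}\lesssim\lambda^{-p}(|\omega_n|^p+\mathcal E)$. Divide by $B^{p/2}$. Q.E.D.

LEMMA A.4. *There is a constant $K_1\ge1$ with the following property. Suppose that $K_1/n\le B\le\rho\lambda$ for some number $\lambda$, and that every eigenvalue of $\Sigma_n$ is either at least $\lambda$ or at most $B/K_1$. Then*

$$Q\Big(\text{dates }n,\dots,N\text{ are good and }\sum_{t=n}^N|\omega_t|^2>B\ \Big|\ \mathcal F_n\Big)\lesssim\Delta(\lambda).$$

PROOF. The eigenvalues that are at least $\lambda$ form a union of clusters $\Gamma$, with amplitudes $Y^\Gamma_t$ and sums $S^\Gamma$. Let $\Pi_<$ be the orthogonal projection for the remaining eigenvalues. By (2.4) and Lemma A.1, $Y_t^\Gamma=\Pi_\Gamma^\circ w_t+O(\rho|w_t|+\nu_t)$ at live dates. Since $\rho$ is small,

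$$|\omega_t|\lesssim\sum_\Gamma|Y^\Gamma_t|+|\Pi_<w_t|+\nu_t. \tag{A.11}$$

From $\Sigma_{t+1}=\Sigma_t-a_tw_tw_t'$ and $\nu_t\le1/t$,

$$\sum_t\chi_t|\Pi_<w_t|^2\le2\operatorname{tr}(\Pi_<\Sigma_n),\qquad\sum_{t\ge n}\nu_t^2\le2/n. \tag{A.12}$$

For large $K_1$ it follows that $\tau_{n,N}\le O(\sum_\Gamma S^\Gamma)+B/2$. On the event in question $\tau_{n,N}>B$, so some $S^\Gamma\gtrsim B$. Apply Markov's inequality and Lemma A.3, noting that $\Delta$ is decreasing. Q.E.D.

PROOF OF THEOREM 4.1 (continued). Fix integers $0\le j<k$ and $n_0,K_2\ge1$. Let $\lambda(t)$ be the $(j+1)$st largest eigenvalue of $\Sigma_t$, which is nonincreasing in $t$. Let $\mathcal A$ be the event that all dates from $n_0$ on are good, the $j$ largest eigenvalues always exceed $1/K_2$, and $\lambda(t)\to0$. Countably many such events cover $\{\xi_\infty\in\mathcal N_0,\ \Sigma_\infty\text{ singular}\}$. So it suffices to prove $Q(\mathcal A)=0$.

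*Step 1: learning cannot be very slow.* Let $n\ge n_0$ be a power of two, and let $n'$ be the first date from $n$ on with $|\omega_{n'}|^2\le1/n$. On $\mathcal A$ we have $\sum_{t\ge n_0}|\omega_t|^2\le1$, so $n'\le2n$.

Put $\kappa=1/(48k)$ and $B_i=n^{-1/3+2i\kappa}$ for $i=0,\dots,k$. For large $n$ the $k+1$ intervals $(B_i/K_1,n^\kappa B_i)$ are disjoint, so one of them contains no eigenvalue of $\Sigma_{n'}$. With the first such $i$, apply Lemma A.4 at $n'$ with $B=B_i$, $\lambda=n^\kappa B_i$ and $N=4n$. Since $n^{-1/3}\le B_i\le n^{-7/24}$,

$$\Delta\lesssim n^{-\kappa p}+n^{1-p-7p/48}.$$

This is summable over powers of two. By the Borel–Cantelli lemma, almost surely on $\mathcal A$, $\sum_{t=2n}^{4n}|\omega_t|^2\le n^{-7/24}$ for all large such $n$. Since $\lambda(t)\le|\Sigma_t-\Sigma_\infty|\le\sum_{i\ge t}|\omega_i|^2$, eventually

$$\lambda(t)\le t^{-1/4}. \tag{A.13}$$

Taking another countable union, we may include in the definition of $\mathcal A$ that (A.13) holds for all $t\ge n_0$.

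Apply Lemma A.4 at $n'$ again, now with $\lambda=1/K_2$ and $B=\max\{K_1\lambda(n),n^{-3/4}\}$, on the histories where its hypotheses hold and $\lambda(n)\le n^{-1/4}$. For large $n$ these include the histories in $\mathcal A$. Here $\Delta$ is at most a multiple of $n^{1-p-p/8}$, which is again summable. So almost surely on $\mathcal A$, for all large powers of two,

$$\sum_{t=2n}^{4n}|\omega_t|^2\le K_1\lambda(n)+n^{-3/4}. \tag{A.14}$$

*Step 2: learning cannot be very fast.* We claim that $\limsup\sqrt t\,\lambda(t)>0$ almost surely on $\mathcal A$. Let $\mathcal A'$ be the part of $\mathcal A$ where $\sqrt t\,\lambda(t)\to0$. There (A.14) gives $\sum_{i\ge t}|\omega_i|^2=o(t^{-1/2})$.

For $\gamma>0$, let $\mathcal B$ be the event that $\sum_{i\ge t}|\omega_i|^2\le\gamma t^{-1/2}$ for all $t\ge t_0$. Stopping the martingale $M$ just before this bound would be exceeded shows that $E[|M_\infty-M_t|^2;\mathcal B]\le\gamma t^{-1/2}$ for $t\ge t_0$. By Fatou's lemma,

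$$E\Big[\liminf_nn^{-1/2}\sum_{t<n}|M_t-M_\infty|^2;\ \mathcal B\Big]\le2\gamma.$$

Let $t_0\to\infty$ and then $\gamma\to0$. The lower limit is thus zero almost surely on $\mathcal A'$. There (3.1) gives $|x_t-x_\infty|\lesssim|M_t-M_\infty|+o(t^{-1/2})$, so (2.5) yields $\liminf n^{-1/2}\operatorname{tr}\Sigma_n^{-1}=0$. But $n^{-1/2}\operatorname{tr}\Sigma_n^{-1}\ge1/(\sqrt n\,\lambda(n))\to\infty$ on $\mathcal A'$. This proves the claim.

Put $c_i=2^i\lambda(4^i)$. By the claim and monotonicity, on almost every path in $\mathcal A$ there is $c>0$ with $c_l\ge c$ for infinitely many $l$. For such $l$, let $i+1$ maximize $2^{i'}c_{i'}$ over $i'\le l$. Then $c_{i+1}\ge c$ and $c_i\le2c_{i+1}$, and $i\to\infty$ with $l$. Apply (A.14) with $n=4^i$, and choose the date $s\in[2n,4n]$ at which $|\omega_s|$ is least. We conclude that almost every path in $\mathcal A$ has infinitely many dates $s$ with

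$$\lambda(s)\ge s^{-1/2}/K_3,\qquad|\omega_s|^2\le K_3\lambda(s)^3, \tag{A.15}$$

where $K_3$ depends on the path.

Suppose $Q(\mathcal A)>0$. By Lévy's zero–one law we can fix a path in $\mathcal A$ on which $Q(\mathcal A\mid\mathcal F_s)\to1$, (A.15) holds infinitely often, and (3.1) holds almost surely under each conditional law given $\mathcal F_s$. From now on probabilities are conditional on this path's history at $s$, and $s\to\infty$ through the dates in (A.15).

Pass to a subsequence along which the ratio to $\lambda(s)$ of each of the lowest $k-j$ eigenvalues of $\Sigma_s$ converges. Call such an eigenvalue *middle* if the limit is positive and *small* if it is zero. Call the top $j$ eigenvalues *large*. For large $s$ no cluster mixes these groups. Let $\ell$ be the least middle eigenvalue, which is of order $\lambda(s)$. Constants may now depend on the path and subsequence, but not on the small number $\gamma>0$ below.

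*Step 3: a quiet spell has probability bounded away from zero.* Take $n=s$, $B=\gamma\ell$ and $N=s+\lceil\ell^{-2}\rceil=O(s)$. We show that for each sufficiently small $\gamma$,

$$\liminf_sQ(\tau_{s,N}\le\gamma\ell)>0. \tag{A.16}$$

Let $m=\gamma^{-3}$. Let $\tilde Q$ be the law under which $\zeta_s,\dots,\zeta_{N-1}$ have mean $-m\ell$ instead of zero. Its density has second moment at most $e^{2m^2}$, so for every event $\mathcal B$,

$$\tilde Q(\mathcal B)\le e^{m^2}Q(\mathcal B)^{1/2}. \tag{A.17}$$

By Lemma A.3, (A.13) and (A.15), $S^\Gamma/\ell\to0$ in $Q$-probability for each large cluster. By (A.4), $Q(\sigma_{s,N}>\ell^{3/4})\to0$. By (A.17), both statements also hold under $\tilde Q$.

Now take a middle cluster and the processes of Lemma A.2, whose bounds are pathwise. By Lemma A.1, $|\hat A|\lesssim\ell$, and $y\cdot\hat Ay\ge\ell|y|^2/2$ on the range of $\Pi_s$. On that range, for large $s$,

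$$|(I-m\ell\hat A)y|\le(1-m\ell^2/4)|y|.$$

Use (A.5) and the inequality $((1-\vartheta)v+v')^2\le(1-\vartheta)v^2+v'^2/\vartheta$, with $\vartheta=m\ell^2/4$. For small $\gamma$ and $s\le t<N$,

$$\begin{aligned}\tilde E_t|\hat Y_{t+1}|^2&=|a_t(I-m\ell\hat A)\hat Y_t-m\ell g_t|^2+|a_t\hat A\hat Y_t+g_t|^2\\&\le(1-m\ell^2/8)|\hat Y_t|^2+6m|g_t|^2.\end{aligned}$$

Let $T$ be the first date $t\ge s$ such that $t$ is not live, or $t=N$, or $\tau_{s,t}>B$, or $\sigma_{s,t}>\ell^{3/4}$. By (A.6),

$$\sum_{t<T}|g_t|^2\lesssim B^3+\ell^2B^2+\ell^{7/2}=\gamma^3\ell^3+o(\ell^3).$$

Also $|Y_s|^2\lesssim\ell^3$ by (A.15). Summing the recursion up to $T$ gives

$$\tilde E\sum_{t=s}^T|\hat Y_t|^2\lesssim\frac\ell m+\gamma^3\ell+o(\ell)\lesssim\gamma^3\ell+o(\ell).$$

On $\{\sigma_{s,N}\le\ell^{3/4}\}$ every live date is at most $T$, and (A.7) gives $|Y_t-\hat Y_t|\lesssim\ell^{7/4}+(\gamma+o(1))|\omega_t|$. Insert this in (A.11), with $\Pi_<$ the projection for the small eigenvalues, and absorb the multiple of $|\omega_t|$ on the left. With (A.12) we obtain, on this event,

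$$\tau_{s,N}\lesssim\sum_{\Gamma\text{ middle}}\sum_{t=s}^{T}|\hat Y^\Gamma_t|^2+\sum_{\Gamma\text{ large}}S^\Gamma+o(\ell).$$

Markov's inequality gives $\tilde Q(\tau_{s,N}>\gamma\ell)\lesssim\gamma^2+o(1)$. This is below one half for small $\gamma$ and large $s$, and (A.17) then gives (A.16).

*Step 4: the quiet spell lasts.* Let $n$ be the first date from $s$ on with $|\omega_n|^2\le\gamma\ell^3$. Let $\mathcal H\in\mathcal F_n$ be the event that $n\le s+\lceil\ell^{-2}\rceil$, dates $s,\dots,n$ are good, and $\sum_{t=s}^n|\omega_t|^2\le\gamma\ell$. This event contains the intersection of $\mathcal A$ with the event in (A.16). Since $Q(\mathcal A\mid\mathcal F_s)\to1$, the probability of $\mathcal H$ is bounded away from zero.

On $\mathcal H$ the large and middle eigenvalues of $\Sigma_n$ are at least $\ell/2$, and the others are $o(\ell)$. Apply Lemma A.4 at $n$ with $\lambda=\ell/2$, $B=\sqrt\gamma\,\ell$ and $N=s^3$. Then

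$$\Delta\lesssim\gamma^{p/4}+s^{3(1-p)-p/8},$$

and the exponent of $s$ is negative. Fix $\gamma$ small enough that the bound in the lemma is eventually below one half.

So on $\mathcal H$, with conditional probability at least one half, either some date in $[n,s^3]$ is not good, or

$$\lambda(s^3)\ge\ell/2-\sqrt\gamma\,\ell\ge\ell/4>s^{-3/4}.$$

The last inequality follows from (A.15), and it violates (A.13). In either case $\mathcal A$ fails. Thus $Q(\mathcal A\mid\mathcal F_s)$ stays bounded away from one along the subsequence, a contradiction. Q.E.D.

### Proofs of Theorems 5.2 and 5.1

For each regular $\theta^\circ$ with $h(\theta^\circ)>0$, Theorem 3.1, equation (3.2) and Theorem 4.1 give an open neighborhood $\mathcal N_0$. Let $\mathcal O$ be the union of these neighborhoods. Countably many of them cover $\mathcal O$. Hence, almost surely on $\{\xi_\infty\in\mathcal O\}$, $x_t\to x_\infty$ and $\Sigma_\infty$ is nonsingular.

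Since $\bar x_t\to x_\infty$, (2.5) and Fatou's lemma give $\sum_t|x_t-x_\infty|^2\le\operatorname{tr}\Sigma_\infty^{-1}<\infty$. By (2.4), $P_\infty$ has rank $k$ and its kernel is spanned by $z(x_\infty)$. So $N(M_\infty,P_\infty)$ is equivalent to Lebesgue measure on a hyperplane orthogonal to $z(x_\infty)$. That hyperplane contains $\theta$ almost surely. This proves Theorem 5.2.

If $P_\infty=0$, then $M_\infty=\theta$ almost surely. If in addition $\theta$ is regular and $h(\theta)>0$, then $\xi_\infty\in\mathcal O$, which forces $P_\infty$ to have rank $k$. Under the agent's law $h(\theta)>0$ almost surely. Therefore $P_\infty\ne0$ almost surely on the event that $\theta$ is regular.

Finally, suppose that $P_\infty\ne0$ and that $x_t$ has a limit $x_\infty$. By (2.2), $P_\infty z(x_\infty)=0$. So $z(x_\infty)\cdot\theta$ almost surely equals the $\mathcal F_\infty$-measurable number $\eta_\infty=z(x_\infty)\cdot M_\infty$. If $\theta$ is regular and $x^*(\theta)=x_\infty$, the first-order condition forces

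$$\beta=-\frac{U_x(x_\infty,\eta_\infty)}{U_\eta(x_\infty,\eta_\infty)},\qquad\alpha=\eta_\infty-\beta\cdot x_\infty.$$

This is a single $\mathcal F_\infty$-measurable point. The conditional law $N(M_\infty,P_\infty)$ of $\theta$ has no atoms, so the event has probability zero. This proves Theorem 5.1. Q.E.D.
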